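# The Price of Uniformity on the Statistical Fairness–Accuracy Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how faithfully one dataset can reproduce an entire frontier of groupwise prediction errors. With two groups, $d$ covariates and $n$ observations per group, Fallah, Jordan, and Ulichney bound the deviation of weighted least squares from the frontier by order $\sqrt{d/n}$, uniformly over welfare weights. We determine how far this bound can be improved, for two or more groups. Suppose there are $K$ groups and no predictor is more than $\kappa$ times worse for one group than for another. The minimax rate for the relative deviation is then $\sqrt{\Psi/n}+d/n$, where

$$\Psi=\min\Big\{d,\ \log\binom{K+q}{K}\Big\},\qquad q=\min\big\{d,\ \lceil K\log(1+\kappa/K)\rceil\big\}.$$

For two groups and bounded $\kappa$, the rate is $n^{-1/2}+d/n$. For arbitrary heterogeneity and $K\le d$, the quantity $\Psi$ is of order $K\log(2d/K)$, the complexity of $K$-sparse vectors. The lower bound applies to every procedure, and weighted least squares matches it up to constants.

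## 1 Introduction

Lenders, hospitals and employers often deploy one prediction rule for a population made up of several groups. Choosing the rule means deciding how much each group's errors should count. That decision is rarely made before the data arrive. A planner fits a rule for many candidate welfare weights, compares the results, and then commits to one. She therefore needs every fitted rule to give each group roughly the error that its weights call for.

Fallah, Jordan, and Ulichney (2025), henceforth FJU, study this problem for linear regression with two groups. For a fixed weight, they show that the welfare loss from estimation is of order $d/n$ and prove a matching lower bound. They also point out that estimation transfers error between groups, and that these transfers can exceed the aggregate loss. Their Section 6 bounds the transfers by order $\sqrt{d/n}$, simultaneously over all weights. No lower bound accompanies that result. It leaves open whether reproducing the frontier to accuracy $\varepsilon$ requires $d/\varepsilon^2$ observations, and how the answer changes as a population is divided into more groups.

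We answer both questions. The required number of observations per group is of order

$$\frac d\varepsilon+\frac{\Psi}{\varepsilon^2},$$

where $\Psi$ depends on the dimension, the number of groups $K$, and the largest ratio $\kappa$ between two groups' errors. Three findings follow.

First, in the setting of FJU the optimal uniform rate is $n^{-1/2}+d/n$. The factor $\sqrt d$ can be removed from their leading term. No further improvement is possible, even for a planner who knows the covariate distributions.

Second, uniformity has a cost when groups are numerous or dissimilar. If $\kappa\le K$, then $\Psi$ is of order $\min\{d,\kappa\log(2K/\kappa)\}$. Beyond this range, heterogeneity enters only through an iterated logarithm. For two groups, $\Psi$ grows like $\log\log\kappa$ until it reaches $\log d$.

Third, the cost has a ceiling that does not depend on heterogeneity. For $K\le d$ and arbitrary covariance matrices, $\Psi$ is at most of order $K\log(2d/K)$, and we construct populations that attain this order. In particular, $\Psi$ is of order $d$ only if there are at least of order $d$ groups.

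### 1.1 Related work

The fairness–accuracy (FA) frontier was introduced by Liang et al. (2021), and Liu and Molinari (2024) develop asymptotic inference for it in fixed dimension. The closest work is FJU, whose model and estimator we use. The $d/n$ term in our rate is the cost they identify at a single weight. They discuss several groups in their Appendix B.2, but give no uniform result there.

Guarantees that hold for all weights also appear in multi-objective learning. Cortes et al. (2020) and Súkeník and Lampert (2024) obtain them from uniform convergence over the hypothesis class. Wegel et al. (2025) bound the change in each objective through the parameter estimation error. For unstructured linear models, both approaches lead to groupwise bounds of order $\sqrt{d/n}$.

For one fixed linear functional of a least-squares fit, errors of order $n^{-1/2}+d/n$ are familiar (Kuchibhotla et al., 2020). Our question is what it costs to control all the functionals that the frontier generates. It resembles post-selection inference (Berk et al., 2013), with welfare weights in place of subsets of regressors. Solution paths that are rational in their tuning parameters are usually analyzed by counting sign patterns (Warren, 1968; Balcan et al., 2022). Here that approach leads to a complexity of order $K\log d$ and does not detect $\kappa$.

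Our proofs borrow several ideas. Bounding a packing by the rank of an entrywise power of a Gram matrix follows Alon (2009). We combine this with an elementary bound on a Hilbert function, for which Chardin (1989) gives general bounds in terms of degree. We also use Maurey's sampling method (Pisier, 1981), replace-one stability (Bousquet and Elisseeff, 2002), and randomized Neumann series (Agarwal et al., 2017).

Section 2 sets up the problem. Section 3 presents the lower bound, Section 4 the matching upper bound, and Section 5 concludes. All proofs are in Appendix A.

## 2 Framework

In group $g\in\{1,\dots,K\}$, covariates $X\in\mathbb R^d$ and outcomes satisfy $Y=X^\top\beta_g+\varepsilon_g$. Given $X$, the noise has mean zero and variance $\sigma_g^2>0$. The matrix $\Sigma_g=\mathbb E_g[XX^\top]$ is invertible. The planner observes $n_g$ independent draws from each group, independently across groups. We label the groups so that group 1 has the smallest sample, and write $n=n_1$.

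The risk of a predictor in group $g$ is $\mathcal R_g(\beta)=\mathbb E_g[(Y-X^\top\beta)^2]$. For welfare weights $\lambda$ in the probability simplex $\mathcal W\subset\mathbb R^K$, define

$$\mathcal R_\lambda=\sum_g\lambda_g\mathcal R_g,\qquad \beta_\lambda=\arg\min_\beta\mathcal R_\lambda(\beta),\qquad \mathcal R^*_\lambda=\mathcal R_\lambda(\beta_\lambda).$$

We call the risk vectors of the predictors $\beta_\lambda$ the *frontier*. For two group-balanced groups and $d\ge2$, FJU show that this is the FA frontier. In general it is the Pareto frontier of the group risks. The weighted least-squares estimator $\widehat\beta_\lambda$ minimizes the empirical version of $\mathcal R_\lambda$.

### 2.1 Frontier distortion

A *procedure* maps the data to a family of predictors $(\tilde\beta_\lambda)_{\lambda\in\mathcal W}$. Its groupwise deviations are

$$\Delta_{\lambda,g}=\mathcal R_g(\tilde\beta_\lambda)-\mathcal R_g(\beta_\lambda),$$

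and its *distortion* is

$$\mathcal D=\sup_{\lambda\in\mathcal W}\frac{\sum_g\lambda_g|\Delta_{\lambda,g}|}{\mathcal R^*_\lambda}.$$

Without absolute values, the numerator would be the welfare loss from estimation. With them, one group's gain cannot hide another's loss. The denominator makes the criterion free of units. We return to unweighted, absolute deviations in Corollary 1.

### 2.2 Assumptions

Let $Z=(-X,Y)\in\mathbb R^{d+1}$ and $M_g=\mathbb E_g[ZZ^\top]\succ0$. Then $\mathcal R_g(\beta)=z^\top M_gz$ for $z=(\beta,1)$.

**Assumption 1.** For a fixed $L\ge2$, every group $g$, every $u\ne0$ and every $t\ge0$,
$$\mathbb P_g\big(|u^\top Z|\ge t\sqrt{u^\top M_gu}\big)\le2e^{-t^2/L^2}.$$

This holds for centered Gaussian data. It also follows from the sub-Gaussian conditions that FJU place on the covariates and the noise.

**Assumption 2.** For all $\beta\in\mathbb R^d$ and all groups $g,h$, we have $\mathcal R_g(\beta)\le\kappa\,\mathcal R_h(\beta)$. Equivalently, $M_g\preceq\kappa M_h$.

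The parameter $\kappa$ summarizes heterogeneity. Since $\mathcal R_g(\beta)=\sigma_g^2+\|\beta-\beta_g\|_{\Sigma_g}^2$, one may take

$$\kappa=\max_{g,h}\ \max\Big\{2\|\Sigma_g\|\|\Sigma_h^{-1}\|,\ \frac{\sigma_g^2+2\|\Sigma_g\|\|\beta_g-\beta_h\|^2}{\sigma_h^2}\Big\}.\tag{1}$$

We write $\mathcal P(K,d,\kappa)$ for the populations satisfying both assumptions. Throughout, $2\le K\le2^d$ and $2\le\kappa\le\infty$, where $\kappa=\infty$ imposes no restriction.

### 2.3 Notation

For a positive semidefinite matrix $M$, let $\|x\|_M^2=x^\top Mx$. For $v\in\mathbb R^K$, let $M_v=\sum_gv_gM_g$, and extend other group-indexed quantities linearly in the same way. We abbreviate $\|\cdot\|_{M_g}$ and $\|\cdot\|_{M_\lambda}$ to $\|\cdot\|_g$ and $\|\cdot\|_\lambda$. The last basis vector of $\mathbb R^{d+1}$ is $e$, and $\circ$ is the coordinatewise product. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend at most on $L$. Finally, with $\ell(a,b)=\log\binom{a+b}{a}$, define

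$$q_0=\lceil K\log(1+\kappa/K)\rceil,\qquad q=\min\{d,q_0\},\qquad \Psi=\min\{d,\ \ell(K,q)\}.$$

## 3 Lower Bounds

Our lower bound holds for a criterion weaker than $\mathcal D$. It monitors only group 1 and the planner's objective, and only when group 1 has at least half of the weight:

$$\mathcal D^\circ=\sup_{\lambda:\ \lambda_1\ge1/2}\frac{\max\big\{\lambda_1|\Delta_{\lambda,1}|,\ \sum_g\lambda_g\Delta_{\lambda,g}\big\}}{\mathcal R_\lambda^*}\ \le\ \mathcal D.$$

**Theorem 1.** *Suppose $n\ge d$. There is a finite set $\mathcal Q\subset\mathcal P(K,d,\kappa)$ of centered Gaussian populations, differing only in group 1, such that every procedure satisfies*

$$\max_{P\in\mathcal Q}\ \mathbb P\Big(\mathcal D^\circ\ge c\Big(\sqrt{\frac\Psi n}+\frac dn\Big)\Big)\ge\frac17.$$

*If $K\ge4$ or $\kappa=2$, the populations in $\mathcal Q$ also have the same covariate distributions.*

See Appendix A.2 for the proof. The order of $\Psi$ in each regime is as follows.

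| Regime | Order of $\Psi$ |
|---|---|
| $\kappa\le K$ | $\min\{d,\ \kappa\log(2K/\kappa)\}$ |
| $K\le\kappa\le Ke^{d/K}$ and $K\le d$ | $K\log\big(2+\log(\kappa/K)\big)$ |
| $\kappa\ge Ke^{d/K}$ and $K\le d$ | $K\log(2d/K)$ |
| $\kappa\ge K\ge d$ | $d$ |

The proof builds populations in which the welfare weights pull the common predictor away from group 1's optimum in $e^{c\Psi}$ different directions. To give group 1 the right risk at every weight, a procedure must learn that group's distribution along all of these directions.

The weights can choose a direction in two ways. They can select about $\kappa$ of the $K$ groups, each of which pulls on its own block of coordinates. This gives the first row of the table. When $\kappa$ is much larger than $K$, the magnitudes of the weights carry further information. Two groups whose covariance spectra run in opposite directions select one coordinate through the ratio of their weights. Using about $K/2$ such pairs gives the second and third rows.

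**One weight vs. all weights:** At any single prespecified $\lambda$, weighted least squares keeps the ratio in $\mathcal D^\circ$ of order $n^{-1/2}+d/n$, whatever $K$ and $\kappa$ are. This follows from (2), (3) and (7) in the appendix. The factor $\sqrt\Psi$ is therefore the cost of requiring the guarantee at all weights.

**Allocation of the sampling budget:** Theorem 1 continues to hold when every other group's distribution is known exactly. For the whole frontier, the worst-case rate depends only on the smallest sample. Equal sample sizes are thus rate-optimal.

## 4 Uniform Frontier Bounds

### 4.1 The optimal rate

Weighted least squares attains the lower bound without knowing $\kappa$.

**Theorem 2.** *Suppose $P\in\mathcal P(K,d,\kappa)$, $t\ge1$ and $n\ge C(d+t)$. With probability at least $1-2e^{-t}$, the procedure $(\widehat\beta_\lambda)$ satisfies*

$$\mathcal D\le C\Big(\sqrt{\frac{\Psi+t}n}+\frac dn\Big)\qquad\text{and}\qquad \sup_{\lambda}\max_g\frac{|\Delta_{\lambda,g}|}{\mathcal R_\lambda^*}\le C\kappa\Big(\sqrt{\frac{\Psi+t}n}+\frac dn\Big).$$

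See Appendix A.3 for the proof. The second bound also covers groups that receive little or no weight. It gives a direct comparison with FJU.

**Corollary 1.** *Fix $\kappa<\infty$ and let $\sigma^2=\min_g\sigma_g^2$. On the event of Theorem 2,*

$$\sup_\lambda\max_g|\Delta_{\lambda,g}|\le C_\kappa\,\sigma^2\Big(\sqrt{\frac{\log K+t}{n}}+\frac dn\Big),$$

*where $C_\kappa$ depends only on $\kappa$ and $L$. Conversely, for every procedure, even one given the covariate distributions, some population in $\mathcal P(K,d,2)$ makes the left side at least $c\sigma^2(\sqrt{\log K/n}+d/n)$ with probability at least $1/7$.*

By (1), the constant in the upper bound is controlled by the covariance spectra, the tail and noise parameters, and the distances between the group optima. FJU's constant is also allowed to depend on these quantities. For $K=2$, Corollary 1 replaces their rate $\sqrt{(d+t)/n}$ by $\sqrt{t/n}+d/n$.

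### 4.2 The size of the frontier

Theorem 2 rests on two descriptions of the set of optimal predictors. The first says that the solutions of any $K$-parameter family of linear systems, with coefficients linear in the parameters, are about as easy to cover as sparse vectors.

**Proposition 1.** *Let $A_1,\dots,A_K\in\mathbb R^{D\times D}$ and $b_1,\dots,b_K\in\mathbb R^D$, with $A_\lambda$ invertible for all $\lambda\in\mathcal W$. Let $T$ be any linear map from $\mathbb R^D$ to a Euclidean space. For $0<\epsilon\le1$, the unit vectors proportional to a nonzero $TA_\lambda^{-1}b_\lambda$, $\lambda\in\mathcal W$, have an $\epsilon$-net of log-cardinality at most $C\{\ell(K,D)+K\log(2/\epsilon)\}$.*

No condition number appears in this bound. The proof compares the given system with a diagonal one whose solutions are the $(K-1)$-sparse vectors.

The second description uses $\kappa$. For a random matrix $A$, define

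$$\|A\|_{\lambda,2}=\sup_{\|x\|_\lambda=1}\big(\mathbb E\|Ax\|_\lambda^2\big)^{1/2}.$$

This norm is submultiplicative over independent factors.

**Proposition 2.** *Suppose Assumption 2 holds with $\kappa<\infty$. There is a finite set $\Lambda\subset\mathbb R^K$, closed under coordinatewise sign changes, with $\log|\Lambda|\lesssim\ell(K,q_0)$ and the following property. For each $\lambda\in\mathcal W$ there is a random nonnegative, nonzero $\mu\in\Lambda$ with $\mathbb E\mu=\lambda$ such that, for all $\xi\in\{\pm1\}^K$,*

$$\|M_\mu^{-1}M_\lambda-I\|_{\lambda,2}\le\tfrac18,\qquad \|M_\lambda^{-1}(M_{\xi\circ\mu}-M_{\xi\circ\lambda})\|_{\lambda,2}\le\tfrac18.$$

The approximation is required only for one vector at a time, which keeps the dimension out of the bound. Constant accuracy is enough, because a Neumann series turns it into an exact representation of $M_\lambda^{-1}$. Both propositions are proved in Appendix A.3.

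## 5 Conclusion

Reproducing a frontier from data has two costs. The term $d/n$ pays for learning a good predictor, and $\sqrt{\Psi/n}$ pays for distributing its errors correctly at every welfare weight. With a few moderately different groups, the second cost does not depend on the number of covariates. With many dissimilar groups, it rises to the $\sqrt{d/n}$ rate of FJU, and no procedure avoids it.

Our analysis uses the quadratic form of the risks, so the corresponding rate for generalized linear models remains open. We have also treated groups as separately sampled. Overlapping groups share observations, which may lower the price of uniformity.

## A Proofs

### A.1 Auxiliary results

For integers $1\le a\le b$,
$$a\log(1+b/a)\le\ell(a,b)=\ell(b,a)\le a+a\log(1+b/a).$$
This gives the table in Section 3. It also shows that multiplying either argument by a constant changes $\ell$ by at most a constant factor.

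We use the Gilbert–Varshamov bound in the following form. For $s\ge1$ and $J\ge2$, the set $\{1,\dots,J\}^s$ contains a *code*: a subset of at least $\max\{2,J^{cs}\}$ elements, any two of which differ in at least $s/4$ positions. Taking $J=2$ and reading the symbols as signs shows that $\mathbb R^p$ contains at least $\max\{2,e^{cp}\}$ unit vectors with pairwise inner products at most $1/2$.

**Lemma 1.** *Let $M\succ0$, and let $W,N$ be symmetric with $\pm W\preceq\eta M$, $\eta\le1/2$, and $\pm N\preceq M$. Let $z$ and $\hat z$ minimize $x^\top Mx$ and $x^\top(M+W)x$, respectively, subject to $e^\top x=1$. Put $R=\|z\|_M^2$, and let*

$$w=M^{-1}Nz-\frac{z^\top Nz}{R}\,z,$$

*the $M$-orthogonal projection of $M^{-1}Nz$ onto $\{x:e^\top x=0\}$. Then*

$$\|\hat z-z\|_M\le2\eta\sqrt R,\qquad \big|\hat z^\top N\hat z-z^\top Nz+2w^\top Wz\big|\le8\eta^2R.$$

*Proof.* Let $\delta=\hat z-z$. Whenever $e^\top x=0$, the first-order conditions give $x^\top Mz=0$ and $x^\top M\delta=-x^\top W(z+\delta)$. Taking $x=\delta$ yields $\|\delta\|_M\le\eta(\sqrt R+\|\delta\|_M)$, which proves the first claim. Taking $x=w$ yields
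$$z^\top N\delta=w^\top M\delta=-w^\top Wz-w^\top W\delta.$$
The expression in the second claim therefore equals $|\delta^\top N\delta-2w^\top W\delta|$. Since $\|w\|_M\le\sqrt R$, this is at most $4\eta^2R+4\eta^2R$. ∎

Let $\widehat M_g$ be the empirical version of $M_g$, and let $W_g=\widehat M_g-M_g$. Products of sub-Gaussian variables are sub-exponential, so Bernstein's inequality (Vershynin, 2018, Sections 2.7–2.8) gives, for fixed $x,y$ and $u>0$,

$$\mathbb P\Big(|y^\top W_gx|>C\big(\sqrt{u/n}+u/n\big)\|x\|_g\|y\|_g\Big)\le2e^{-u}.\tag{2}$$

Apply this on $1/4$-nets of the unit spheres, and take a union bound over the $K\le2^d$ groups. If $n\ge C(d+t)$, then with probability at least $1-e^{-t}$,

$$\pm W_\lambda\preceq\eta M_\lambda\ \text{ for all }\lambda\in\mathcal W,\qquad \eta=C\sqrt{(d+t)/n}\le1/2.\tag{3}$$

**Lemma 2.** *Let $\mathcal T_0,\mathcal T_1,\dots\subset\mathbb R^{d+1}$ be deterministic sets with $\log|\mathcal T_j|\le(j+1)H$, where $H\ge\log K$. Let $t\ge1$ and $\zeta=\sqrt{(H+t)/n}+(H+t)/n$. With probability at least $1-e^{-t}$,*

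$$|y^\top W_\lambda x|\le C(j+k+1)\,\zeta\,\|x\|_\lambda\|y\|_\lambda$$

*for all $j,k\ge0$, $x\in\mathcal T_j$, $y\in\mathcal T_k$ and $\lambda\in\mathcal W$.*

*Proof.* Apply (2) with $u=(j+k+3)(H+1)+t$ to each pair and each group. The failure probabilities sum to at most $2\sum_{j,k}e^{-j-k-3-t}\le e^{-t}$. This proves the claim at the vertices of $\mathcal W$. It extends to all $\lambda$ because $\sum_g\lambda_g\|x\|_g\|y\|_g\le\|x\|_\lambda\|y\|_\lambda$. ∎

**Lemma 3.** *Let $(B_\omega)_{\omega\in\Omega}$ be symmetric matrices with $\|B_\omega\|_F\le2$, where $2\le|\Omega|<\infty$. Let $\epsilon\le1/8$ and $8n\epsilon^2\le\log|\Omega|$. Under $P_\omega$, let group 1 have $Z\sim\mathcal N(0,I+\epsilon B_\omega)$, and let the other groups have laws that do not depend on $\omega$. Then any pairwise disjoint events $\mathcal A_\omega$ satisfy $\min_\omega P_\omega(\mathcal A_\omega)\le6/7$.*

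*Proof.* Let $P_0$ be the law of the data when $\epsilon=0$. Gaussian integration gives
$$\mathbb E_{P_0}\big[(dP_\omega/dP_0)^2\big]=\det(I-\epsilon^2B_\omega^2)^{-n/2}\le e^{4n\epsilon^2}\le|\Omega|^{1/2}.$$
Two applications of Cauchy–Schwarz give
$$\sum_\omega P_\omega(\mathcal A_\omega)\le|\Omega|^{1/4}\sum_\omega P_0(\mathcal A_\omega)^{1/2}\le|\Omega|^{3/4}.$$
The minimum is thus at most $2^{-1/4}<6/7$. ∎

### A.2 Proofs from Section 3

#### Proof of Theorem 1

**Perturbed populations:** A *baseline* is a centered Gaussian population with $M_g=I+Q_g$, where $Q_1=0$ and $0\preceq Q_g\preceq(\kappa/4)I$. Its risks are
$$\mathcal R_g(\beta)=1+\|\beta\|^2+z^\top Q_gz,\qquad z=(\beta,1).$$
We call the last term the *penalty* of group $g$. In each construction, group 1 receives all weight not otherwise assigned, and groups that are not mentioned have zero penalty and zero weight.

The population $P_\omega$ replaces $M_1$ by $I+\epsilon B_\omega$, as in Lemma 3. All its matrices lie between $\frac34I$ and $\frac34\kappa I$. Centered, jointly Gaussian data follow the linear model, so $P_\omega\in\mathcal P(K,d,\kappa)$.

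For a unit vector $u\in\mathbb R^d$, padded with a zero, write $B(u)=ue^\top+eu^\top$. This perturbation leaves the distribution of $X$ unchanged.

**The term $d/n$:** Take all penalties to be zero and $B_\omega=B(u_\omega)$. Here the $u_\omega$ are unit vectors at mutual distance at least 1, with $\log|\Omega|\gtrsim d$. Let $\epsilon^2=cd/n$. At $\lambda_1=1$, the target under $P_\omega$ is $-\epsilon u_\omega$ and $\mathcal R^*_\lambda\le1$. Hence $\mathcal D^\circ\ge\|\tilde\beta_\lambda+\epsilon u_\omega\|^2$. The events $\{\mathcal D^\circ<\epsilon^2/4\}$, each computed for its own $P_\omega$, are disjoint. Lemma 3 gives the bound $cd/n$.

**Parameter separation:** For a baseline, write $z_\lambda=(\beta_\lambda,1)$ and $w_\lambda=(\Sigma_\lambda^{-1}\beta_\lambda,0)$. Note that $w_\lambda^\top B(u)z_\lambda=w_\lambda^\top u$.

**Claim 1.** *Suppose that for any two distinct $\omega,\omega'\in\Omega$ there is a weight $\lambda$ with $\lambda_1\ge1/2$ at which the baseline satisfies*

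$$\big|w_\lambda^\top(B_\omega-B_{\omega'})z_\lambda\big|\ge a\,\mathcal R_\lambda^*,\qquad a=10^{-3}.\tag{4}$$

*Let $\epsilon=c\sqrt{\min\{d,\log|\Omega|\}/n}$. Then, for every procedure, some $P_\omega$ gives $\mathcal D^\circ\ge a\epsilon/12$ with probability at least $1/7$.*

*Proof.* Put $\tau=a\epsilon/12$. Fix $\lambda$ with $\lambda_1\ge1/2$, and let $z,w,R$ denote the baseline values of $z_\lambda,w_\lambda,\mathcal R^*_\lambda$. Let $z^\omega$ be the target under $P_\omega$. Since $M_\lambda\succeq I$, Lemma 1 applies with $N=I$, $W=\lambda_1\epsilon B_\omega$ and $\eta=2\epsilon$. Its vector $w$ is $w_\lambda$, because $x^\top M_\lambda w_\lambda=x^\top z$ whenever $e^\top x=0$. Thus

$$\|z^\omega\|\le\tfrac32\sqrt R,\qquad \big|\|z^\omega\|^2-\|z\|^2+2\lambda_1\epsilon\,w^\top B_\omega z\big|\le32\epsilon^2R.\tag{5}$$

Suppose that $\mathcal D^\circ\le\tau$ for $P_\omega$, and write $\tilde z=(\tilde\beta_\lambda,1)$. Under $P_\omega$, the optimal weighted risk is at most $\frac54R$. The welfare loss is $\|\tilde z-z^\omega\|^2_{M_\lambda+W}\ge\frac34\|\tilde z-z^\omega\|^2$. Therefore
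$$\|\tilde z-z^\omega\|^2\le2\epsilon R,\qquad \|\tilde z+z^\omega\|\le4\sqrt R,\qquad |\Delta_{\lambda,1}|\le3\tau R.$$
Moreover,
$$\Delta_{\lambda,1}=\|\tilde z\|^2-\|z^\omega\|^2+\epsilon(\tilde z-z^\omega)^\top B_\omega(\tilde z+z^\omega),$$
and the last term is at most $12\epsilon^{3/2}R$ in absolute value. Combining this with (5),

$$\big|\|\tilde z\|^2-\|z\|^2+2\lambda_1\epsilon\,w^\top B_\omega z\big|\le(3\tau+24\epsilon^{3/2})R.\tag{6}$$

Suppose the same output also had $\mathcal D^\circ\le\tau$ for $P_{\omega'}$. Subtracting the two versions of (6), at the weight given by (4), would yield $a\epsilon\le6\tau+48\epsilon^{3/2}$. This is false when $c$ is small, since $\epsilon\le c$. The events $\{\mathcal D^\circ\le\tau\}$ are therefore disjoint, and Lemma 3 applies. ∎

**Construction I, selecting groups:** Let $1\le s\le\min\{\kappa,d\}$ be an integer. Choose disjoint coordinate blocks $x^{(1)},\dots,x^{(s)}$ of $\beta$, each of dimension $p=\lfloor d/s\rfloor$. Let $v_1,\dots,v_J\in\mathbb R^p$ be unit vectors with pairwise inner products at most $1/2$, where $sJ\le K-1$. Give group $(i,j)$ the penalty
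$$\frac s8\big(v_j^\top x^{(i)}-s^{-1/2}\big)^2.$$
Its matrix has norm $(s+1)/8\le\kappa/4$.

For $\omega\in\{1,\dots,J\}^s$, put weight $1/(2s)$ on each group $(i,\omega_i)$, and let $u_\omega=s^{-1/2}(v_{\omega_1},\dots,v_{\omega_s})$. Minimizing block by block gives
$$\beta_\lambda=\tfrac1{17}u_\omega,\qquad w_\lambda=\tfrac{16}{289}u_\omega,\qquad \mathcal R^*_\lambda\le\tfrac{17}{16}.$$

If $J\ge2$, let $\Omega$ be a code and take $B_\omega=B(u_\omega)$. Distinct codewords satisfy $u_\omega^\top(u_\omega-u_{\omega'})\ge1/8$. Hence (4) holds with $\log|\Omega|\gtrsim s\log J$.

If $s=J=1$, the two matrices $\pm B(v_1)$ satisfy (4). This gives a lower bound of order $n^{-1/2}$ for every $K\ge2$.

**Construction II, selecting scales:** Suppose $J\ge2$, $2s+2\le K$, $sJ\le d$ and $32s\,16^J\le\kappa$. Use $s$ blocks of dimension $J$. Introduce a group $*$ and groups $(i,+),(i,-)$ for $i\le s$, with penalties
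$$4\sum_{i=1}^s\Big(\sum_{j=1}^Jx^{(i)}_j-s^{-1/2}\Big)^2\qquad\text{and}\qquad 8s\sum_{j=1}^J4^{J\pm j}\big(x^{(i)}_j\big)^2,$$
respectively. The matrices have norms $4(J+1)$ and at most $8s\,16^J$, so both are at most $\kappa/4$.

For $\omega\in\{1,\dots,J\}^s$, set $\lambda_*=1/4$ and $\lambda_{(i,\pm)}=4^{-J\mp\omega_i}/(8s)$. Then $\lambda_1\ge1/2$ and $\mathcal R_\lambda^*\le\mathcal R_\lambda(0)=2$. Block $i$ contributes to $\mathcal R_\lambda$ the amount
$$\sum_j\frac{x_j^2}{\alpha_j}+\Big(\sum_jx_j-s^{-1/2}\Big)^2,\qquad \alpha_j=\frac1{1+4^{j-\omega_i}+4^{\omega_i-j}}.$$
Here $\alpha_{\omega_i}=1/3$, every other $\alpha_j$ is at most $1/5$, and $S=\sum_j\alpha_j\le1$. By the Sherman–Morrison formula, the coordinates in this block are
$$(\beta_\lambda)_j=\frac{\alpha_j}{\sqrt s\,(1+S)},\qquad (w_\lambda)_j=\frac{\alpha_j^2-\theta\alpha_j}{\sqrt s\,(1+S)},\qquad \theta=\frac{\sum_j\alpha_j^2}{1+S}\le\frac{S}{3(1+S)}\le\frac16.$$
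For $j\ne\omega_i$, it follows that
$$(w_\lambda)_{\omega_i}-(w_\lambda)_j=\frac{(\frac13-\alpha_j)(\frac13+\alpha_j-\theta)}{\sqrt s\,(1+S)}\ge\frac1{90\sqrt s}.$$

Let $u_\omega$ have entry $s^{-1/2}$ at position $\omega_i$ of each block $i$, and zeros elsewhere. Let $\Omega$ be a code and take $B_\omega=B(u_\omega)$. Then $w_\lambda^\top(u_\omega-u_{\omega'})\ge1/360$ for distinct codewords. Hence (4) holds with $\log|\Omega|\gtrsim s\log J$.

**Construction III, two groups:** Suppose $2\le J\le d$ and $12\cdot4^J\le\kappa$. Write $x_j$ for the coordinates of $\beta$, and give group 2 the penalty
$$\sum_{j=1}^J2\cdot4^{J-j}\big(x_j-2^{j/2}\big)^2.$$
Its matrix has trace at most $3\cdot4^J\le\kappa/4$. Let $\Omega=\{1,\dots,J\}$, and let $B_j$ be the projection onto coordinate $j$.

Given $\omega<\omega'$, take $\lambda_2=4^{\omega-J}/2$ and put $r_j=4^{\omega-j}$. The problem separates across coordinates, and
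$$\mathcal R^*_\lambda=1+\sum_j\frac{2^jr_j}{1+r_j}\le3\cdot2^\omega,\qquad w_\lambda^\top B_jz_\lambda=\frac{2^jr_j^2}{(1+r_j)^3}.$$
The last quantity equals $2^\omega/8$ at $j=\omega$. It equals $\frac8{125}2^\omega$ at $j=\omega+1$, and is at most $2^\omega/64$ for larger $j$. Hence (4) holds with $\log|\Omega|=\log J$.

**Collecting bounds:** First suppose $q\le16K$, and let $k=\min\{K,\lfloor\kappa\rfloor,d\}$. Since $q_0\le\lceil\kappa\rceil$, we have $q\le16k$. Therefore
$$\Psi\lesssim\min\{d,\ k\log(2K/k)\}.$$
If $K=2$, this is bounded and the $n^{-1/2}$ bound suffices. If $K\ge3$, use Construction I with $s=\max\{1,\lfloor k/4\rfloor\}$ and the largest admissible $J$. Then $J\ge2$, and
$$s\log J\gtrsim s\min\{p,\ \log(2K/k)\}\gtrsim\Psi.$$

Next suppose $q>16K$, and let $J=\lfloor q/(4K)\rfloor\ge4$. Then $\Psi\lesssim K\log J$ and $KJ\le d$. The definition of $q_0$ gives
$$\kappa\ge K(e^{4J-1}-1)\ge K\,16^{J+1}.$$
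If $K\ge4$, Construction II applies with $s=\lfloor(K-2)/2\rfloor\ge K/5$. If $K\le3$, Construction III applies. Either way, $\log|\Omega|\gtrsim\Psi$.

Claim 1 now gives a lower bound of order $\sqrt{\Psi/n}$. Let $\mathcal Q$ be the family belonging to the larger of the two terms in the theorem. Only Construction III changes the covariate distribution, and it is not used when $K\ge4$ or $\kappa=2$. ∎

### A.3 Proofs from Section 4

#### Proof of Proposition 1

**Polynomials on the solution set:** Fix $\lambda^1,\dots,\lambda^N\in\mathcal W$, let $x^j=A_{\lambda^j}^{-1}b_{\lambda^j}$, and fix an integer $m\ge1$. Let $r_m$ be the rank of the map that evaluates polynomials of degree at most $m$ at $x^1,\dots,x^N$. We claim that
$$r_m\le K\binom{D+K}{K}\binom{m+K}{K}.$$

Let $V$ be the span of the monomials $\lambda_gx^\alpha$ with $|\alpha|\le m$. Let $U(A,b)\subset V$ be the span of the polynomials $x^\alpha(A_\lambda x-b_\lambda)_i$ with $|\alpha|\le m-1$ and $i\le D$. Let $r(A,b)$ be the rank of the map that evaluates $V$ at the points $(\lambda^j,x^j)$. Since $\sum_g\lambda^j_g=1$, we have $r_m\le r(A,b)$. The evaluation vanishes on $U(A,b)$, so
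$$r(A,b)\le\dim V-\dim U(A,b).$$

The evaluation matrix is continuous near $(A,b)$. Hence $r(A',b')\ge r(A,b)$ for all nearby systems. Also, $\dim U(A',b')$ is the rank of a matrix whose entries are linear in $(A',b')$, so it takes its largest value on a dense set. Choose a nearby system from that set. For every comparison system $(A^0,b^0)$, we obtain
$$r_m\le r(A',b')\le\dim V-\dim U(A',b')\le\dim V-\dim U(A^0,b^0).$$

Take $b^0=0$ and $A^0_\lambda=\operatorname{diag}(f_1(\lambda),\dots,f_D(\lambda))$, where $f_i(\lambda)=\sum_gi^g\lambda_g$. Any $K$ of these linear forms are independent, by the Vandermonde determinant. Suppose $x^\alpha$, with $|\alpha|\le m$, involves at least $K$ distinct variables. Then $U(A^0,0)$ contains $f_i(\lambda)x^\alpha$ for $K$ values of $i$, and hence contains every $\lambda_gx^\alpha$.

The quotient $V/U(A^0,0)$ is thus spanned by the $\lambda_gx^\alpha$ in which $x^\alpha$ involves fewer than $K$ variables. Their number is $K\sum_{i<K}\binom Di\binom mi$. The claim follows from $\sum_{i\le K}\binom Di\le\binom{D+K}K$ and the same inequality for $m$.

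**From rank to packing:** Suppose $N\ge2$ and the unit vectors $y_j=Tx^j/\|Tx^j\|$ satisfy $\|y_i\pm y_j\|\ge\epsilon$ for $i\ne j$. Then $|y_i^\top y_j|\le1-\epsilon^2/2$.

Take $m=\lceil2\epsilon^{-2}\log N\rceil$. The matrix with entries $(y_i^\top y_j)^m$ has unit diagonal, and its other entries have magnitude at most $1/N$. It is strictly diagonally dominant, so it has rank $N$. Up to nonzero column factors, it evaluates the polynomials $x\mapsto(y_i^\top Tx)^m$ at the points $x^j$. Hence $N\le r_m$.

Using $\log(1+u)\le\log2+u/2$ with $u=(\log N)/K$,
$$\log\binom{m+K}K\le K\log\big(e(1+m/K)\big)\le K\log(4e/\epsilon^2)+\tfrac12\log N,$$
where $e$ here is Euler's number. Therefore
$$\log N\le2\log K+2\ell(K,D)+2K\log(4e/\epsilon^2).$$
A maximal family of this kind, together with its negatives, is the required net. ∎

#### Proof of Proposition 2

Let $\epsilon$ be a small absolute constant, and let $k=\min\{K,\kappa\}$. Define a grid by $\gamma_0=0$ and $\gamma_i=(1+\epsilon)^{i-1}\epsilon/\kappa$ for $i\ge1$.

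Call group $g$ *light* if $\lambda_g<\gamma_1$, and *heavy* otherwise. Write the light part of $\lambda$ as $\rho\nu$, where $\rho$ is its total mass and $\nu$ is a probability vector. If $\rho=0$, the sampling step below is omitted.

**Rounding:** Round each heavy weight, and the number $\rho$, to one of its two adjacent grid points at random, preserving the mean. Call the resulting weight vector $\bar\lambda$ and its light mass $\bar\rho$.

Each number changes by at most a fraction $\epsilon$ of itself, except that a value $\rho<\gamma_1$ changes by at most $\epsilon/\kappa$. Since $M_\nu\preceq\kappa M_\lambda$,
$$\sum_g|\bar\lambda_g-\lambda_g|M_g\preceq2\epsilon M_\lambda.\tag{R}$$
The total mass of $\bar\lambda$ lies in $[1/2,2]$. Also $\kappa\bar\rho\le2k$, because $\rho\le\min\{1,\epsilon K/\kappa\}$.

**Sampling:** Draw $r=\lceil4k/\epsilon\rceil$ groups $g_1,\dots,g_r$ independently from $\nu$. Obtain $\mu$ from $\bar\lambda$ by replacing $\nu$ with the empirical distribution of these draws. Then $\mathbb E\mu=\lambda$, and $\mu$ has the same total mass as $\bar\lambda$.

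Condition on the rounding, and change basis so that $M_{\bar\lambda}=I$. Write
$$S=M_\mu=S_0+\sum_{i=1}^rS_i,\qquad S_i=(\bar\rho/r)M_{g_i},$$
where $S_0$ is the fixed heavy part. Thus $\mathbb ES=I$.

Every possible outcome $\mu'$ has mass at least $1/2$, so $M_g\preceq2\kappa M_{\mu'}$ for all $g$. It follows that $S_i\preceq\epsilon M_{\mu'}$ for every outcome $\mu'$. Averaging over $\mu'$ also gives $S_i\preceq\epsilon I$. By independence, for a unit vector $x$,
$$\mathbb E\|(M_{\xi\circ\mu}-M_{\xi\circ\bar\lambda})x\|^2\le\sum_{i\ge1}\mathbb E\|S_ix\|^2\le\epsilon\sum_{i\ge1}x^\top(\mathbb ES_i)x\le\epsilon.$$

**Control of the inverse:** Let $y=S^{-1}x$. Obtain $S^{(i)}$ from $S$ by replacing $S_i$ with an independent copy $S_i'$. Then
$$y^{(i)}:=(S^{(i)})^{-1}x=y+(S^{(i)})^{-1}(S_i-S_i')y.$$
Both $S_i$ and $S_i'$ are at most $\epsilon S^{(i)}$, so
$$\|y^{(i)}\|_{S_i}\le(1+\epsilon)\|y\|_{S_i}+\epsilon\|y\|_{S_i'}.$$
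The pairs $(y^{(i)},S_i)$ and $(y,S_i')$ have the same law. Minkowski's inequality therefore gives
$$\mathbb E\|y\|_{S_i'}^2\le\theta\,\mathbb E\|y\|_{S_i}^2,\qquad \theta=\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\le2.$$
Sum over $i$ and add the term for $S_0$. As $S_i'$ is independent of $y$, we obtain
$$\mathbb E\|y\|^2\le\theta\,\mathbb E[y^\top Sy]=\theta\,\mathbb E[x^\top y].$$
The inequality $x^\top S^{-1}x\ge2-x^\top Sx$ gives $\mathbb E[x^\top y]\ge1$. Hence
$$\mathbb E\|y-x\|^2\le1-(2-\theta)\,\mathbb E[x^\top y]\le\theta-1\lesssim\epsilon.$$

**Removing the conditioning:** By (R), the norms $\|\cdot\|_\lambda$ and $\|\cdot\|_{\bar\lambda}$ agree within a factor of two. Also by (R), the last terms in the identities
$$M_\mu^{-1}M_\lambda-I=(M_\mu^{-1}M_{\bar\lambda}-I)M_{\bar\lambda}^{-1}M_\lambda+(M_{\bar\lambda}^{-1}M_\lambda-I),$$
$$M_\lambda^{-1}(M_{\xi\circ\mu}-M_{\xi\circ\lambda})=(M_\lambda^{-1}M_{\bar\lambda})M_{\bar\lambda}^{-1}(M_{\xi\circ\mu}-M_{\xi\circ\bar\lambda})+M_\lambda^{-1}(M_{\xi\circ\bar\lambda}-M_{\xi\circ\lambda})$$
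have norm $O(\epsilon)$. Both quantities in the proposition are thus $O(\sqrt\epsilon)$. Fix $\epsilon$ so that they are at most $1/8$.

**Counting outcomes:** Let $\Lambda$ contain every outcome of $\mu$, for every $\lambda$, together with all sign changes. The grid satisfies $i\le C\log(1+\kappa\gamma_i)$. By concavity, the grid indices of the heavy weights sum to at most $CK\log(1+2\kappa/K)\lesssim q_0$. The grid index of $\bar\rho$ and the number of draws are each at most $Ck\lesssim q_0$.

An element of $\Lambda$ is determined by the signed heavy indices, the signed counts of the draws, and the index of $\bar\rho$. These form a vector in $\mathbb Z^{2K+1}$ of $\ell_1$-norm at most $Cq_0$. Splitting it into positive and negative parts gives
$$\log|\Lambda|\le\ell(4K+2,\lceil Cq_0\rceil)\lesssim\ell(K,q_0).\qquad∎$$

#### Proof of Theorem 2

**Linearization:** For each $\lambda$, let $\mathcal V_\lambda$ consist of the vectors $\xi\circ\lambda$, $\xi\in\{\pm1\}^K$, and the vertices of $\mathcal W$ divided by $\kappa$. Every $v\in\mathcal V_\lambda$ satisfies $\pm M_v\preceq M_\lambda$. Define
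$$x=M_\lambda^{-1}e,\qquad y=M_\lambda^{-1}M_vx,\qquad G(\lambda,v)=\frac{y^\top W_\lambda x}{\|x\|_\lambda^2}.$$
The vector $x$ is proportional to $(\beta_\lambda,1)$, and $\|y\|_\lambda\le\|x\|_\lambda$. On the event (3), Lemma 1 with $M=M_\lambda$, $W=W_\lambda$ and $N=M_v$ gives

$$\frac{|\sum_gv_g\Delta_{\lambda,g}|}{\mathcal R_\lambda^*}\le2|G(\lambda,v)|+2|G(\lambda,\lambda)|+8\eta^2.\tag{7}$$

Since $\eta^2\lesssim d/n+\sqrt{t/n}$, both claims follow once we show that
$$\sup_\lambda\max_{v\in\mathcal V_\lambda}|G(\lambda,v)|\lesssim\sqrt{(\Psi+t)/n}.$$

We always have $|G|\le\eta$. This suffices if $\Psi=d$. It also suffices if $q=d<K$, since then $\Psi\gtrsim d$. Two cases remain. In each, we apply Lemma 2 with $H\asymp\Psi$, so that $\zeta\lesssim\sqrt{(\Psi+t)/n}$.

**The case $\Psi=\ell(K,d)$ with $K\le d$:** For each of the $2^K+K$ types of vector $v$, we can write $M_v=\sum_g\lambda_gN_g$ with fixed matrices $N_g$. Indeed, either $N_g=\xi_gM_g$, or $N_g=M_h/\kappa$ for one group $h$. Then $(x,y)=A_\lambda^{-1}b_\lambda$ for
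$$A_g=\begin{pmatrix}M_g&0\\-N_g&M_g\end{pmatrix},\qquad b_g=\begin{pmatrix}e\\0\end{pmatrix}.$$

Apply Proposition 1 with $D=2(d+1)$ and $\epsilon=2^{-j}$, taking $T(x,y)=M_g^{1/2}x$ and $T(x,y)=M_g^{1/2}y$ in turn. For each $g$, this yields $2^{-j}$-nets in $\|\cdot\|_g$ for the normalized vectors $x/\|x\|_g$ and $y/\|y\|_g$. The case $y=0$ is trivial and can be ignored. The union of the level-$j$ nets over groups and types has log-cardinality at most $C(j+1)\Psi$, because $K\lesssim\Psi$.

Let $\mathcal T_0$ be the union of the level-0 nets. For $j\ge1$, let $\mathcal T_j$ contain all differences between a level-$j$ point and a level-$(j-1)$ point. By telescoping, each normalized vector equals $\sum_ju_j$ with $u_j\in\mathcal T_j$ and $\|u_j\|_g\le3\cdot2^{-j}$. Lemma 2 gives
$$|y^\top W_gx|\le C\zeta\|x\|_g\|y\|_g\sum_{j,k\ge0}(j+k+1)2^{-j-k}\lesssim\zeta\|x\|_g\|y\|_g.$$
Averaging over $g$ with weights $\lambda_g$ and applying Cauchy–Schwarz gives $|G|\lesssim\zeta$.

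**The case $\Psi=\ell(K,q_0)$:** Expectations in this step refer only to the auxiliary randomness of Proposition 2. Fix $\lambda$, let $\mu,\mu'$ be independent copies of its random approximation, and set
$$U=I-M_\mu^{-1}M_{\mu'}=I-(M_\mu^{-1}M_\lambda)(M_\lambda^{-1}M_{\mu'}).$$
Then $\|U\|_{\lambda,2}\le\frac18+\frac18+\frac1{64}\le\frac12$, and $\mathbb EU=I-\mathbb E[M_\mu^{-1}]M_\lambda$.

Define $F_j=U_1\cdots U_jM_{\mu_0}^{-1}$, using independent copies of $U$ and $\mu$. The Neumann series gives
$$M_\lambda^{-1}=\sum_{j\ge0}(\mathbb EU)^j\,\mathbb E[M_\mu^{-1}]=\sum_{j\ge0}\mathbb EF_j,\qquad \|F_jM_\lambda\|_{\lambda,2}\le2^{1-j}.$$

If $v=\xi\circ\lambda$, let $\tilde v=\xi\circ\mu''$ for a further independent copy $\mu''$. Otherwise let $\tilde v=v$. In both cases $\mathbb E\tilde v=v$ and $\|M_\lambda^{-1}M_{\tilde v}\|_{\lambda,2}\le2$. With all factors independent,
$$x=\sum_j\mathbb E[F_je],\qquad y=\sum_{i,k}\mathbb E[F_i'M_{\tilde v}F_k''e].$$
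Since $e=M_\lambda x$, submultiplicativity yields
$$\mathbb E\|F_je\|_\lambda\le2^{1-j}\|x\|_\lambda,\qquad \mathbb E\|F_i'M_{\tilde v}F_k''e\|_\lambda\le2^{3-i-k}\|x\|_\lambda.$$

Let $\mathcal T_j$ contain all possible values of $F_je$, and of $F'_iM_{\tilde v}F''_ke$ with $i+k=j$, as $\lambda$ and $v$ vary. The matrix $F_j$ is determined by $2j+1$ elements of $\Lambda$, and $\tilde v$ has at most $|\Lambda|+K$ possible values. Hence $\log|\mathcal T_j|\le C(j+1)\Psi$. These sets depend on neither $\lambda$ nor the data. On the event of Lemma 2, for all $\lambda$ and $v$,
$$|y^\top W_\lambda x|\le C\zeta\|x\|_\lambda^2\sum_{i,j,k\ge0}(i+j+k+1)2^{-i-j-k}\lesssim\zeta\|x\|_\lambda^2.$$

In each case, the events used have joint probability at least $1-2e^{-t}$. ∎

#### Proof of Corollary 1

Every risk is at least $\sigma^2$. Evaluating $\mathcal R_\lambda$ at the optimum of the least noisy group gives a value of at most $\kappa\sigma^2$. Thus $\sigma^2\le\mathcal R_\lambda^*\le\kappa\sigma^2$. Also,
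$$\log K\le\Psi\le\lceil\kappa\rceil\log(K+1).$$
The upper bound follows from the second claim of Theorem 2. The lower bound follows from Theorem 1 with $\kappa=2$, because $\sup_\lambda\max_g|\Delta_{\lambda,g}|\ge\sigma^2\mathcal D^\circ$. ∎
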